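\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[2][]{\lVert#2\rVert_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp rates for flexible sparse regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorenz and Resmerita proposed sparsity penalties in which every coefficient has
its own exponent. For exponents $q_k>1$ tending to one, they derived from a
source condition the rate $O(\sqrt\delta)$ in an $\ell^2$-norm whose weights tend
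to zero. We show that the same hypotheses give this rate in every unweighted
space $\ell^r$, $r>0$. The rate improves to $O(\delta^{1-\eps})$ for all $\eps>0$
if the operator belongs to a large class, or if the operator is arbitrary and the
solution is sparse. For every operator and every solution that satisfies the
source condition and has no vanishing coefficient, we determine the worst-case
error up to a factor $\delta^{o(1)}$. All exponents in $[1/2,1]$ occur. Without
source condition, the H\"older rates of $\ell^1$-regularization carry over to
monotone exponents if and only if $\ell^{q_k}=\ell^1$. For exponents below one, we
find the asymptotically exact parameter threshold for support recovery. Above it,
the term $\delta^2/\alpha$ disappears from the known error estimate.
\end{abstract}

\section{Introduction}

We consider linear ill-posed equations $Ax=y$ for a sequence of coefficients $x$,
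with data known up to an error $\delta$. Since~\cite{DDD}, a standard way to
stabilize them has been to add $\alpha\sum\abs{x_k}^q$ to the squared residual.
Lorenz and Resmerita~\cite{LR} let the exponent depend on $k$ and proved two error
estimates. For $1<q_k\le2$, $q_k\to1$, and under a source condition, the error is
$O(\delta/\sqrt\alpha+\sqrt\alpha)$ in the $\ell^2$-norm with weights $q_k-1$
\cite[Theorem 3.8]{LR}. For exponents $p_k\le1$ that are bounded away from zero,
and sparse solutions with a range condition, it is
$O(\delta^2/\alpha+\alpha+\delta)$ in $\ell^1$ \cite[Theorem 4.5]{LR}. The later
work~\cite{GLR} treats convergence and algorithms for more general flexible
penalties. We know of no sharper published rates for variable exponents.

More is known for a fixed exponent. For $1<q\le2$ the source condition gives the
rate $\sqrt\delta$ \cite{L,GHS}, which becomes $\delta^{1/q}$ under sparsity and
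an injectivity assumption~\cite{GHS}. For $q=1$ there are rates for non-sparse
solutions~\cite{BFH,FG,MH}, and it was left open in~\cite{LR} whether those
of~\cite{BFH} extend to exponents $q_k\to1$. For exponents below one, linear rates
are proved in~\cite{BL} and, without range condition, in~\cite{G}. Support
recovery is studied in~\cite{LST} for $q=1$, and in~\cite{KF,HHM} for statistical
regression with a fixed exponent below one.

In this work we sharpen both estimates of~\cite{LR}. The main results concern the
superlinear case. Theorem~\ref{thm:upper} strengthens the norm under unchanged
hypotheses, and gives almost linear rates under a condition that requires neither
sparsity nor injectivity. Theorem~\ref{thm:exact} determines the exact convergence
exponent for solutions without vanishing coefficients, and Theorem~\ref{thm:bfh}
settles the question about the rates of~\cite{BFH}. In the sublinear case,
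Theorem~\ref{thm:threshold} identifies the parameters for which the support is
recovered and describes the error for these parameters.

\section{F-norms and their derivatives}

All spaces are real, $Y$ is a Hilbert space and $A:\ell^2\to Y$ is linear and
bounded. We fix $x^\dag\in\ell^2$, put $y=Ax^\dag$ and consider data with
$\norm{y^\delta-y}\le\delta$. We write $e_k$ for the unit sequences, $P_n$ for the
projection onto the first $n$ coordinates and
$\norm[r]{x}=(\sum\abs{x_k}^r)^{1/r}$ for $r>0$. Constants $C$ may change from line
to line and never depend on $\alpha$, $\delta$, $y^\delta$ or $k$. The notation
$\alpha\sim\delta$ means that $\alpha/\delta$ stays between two fixed positive
numbers and that $\delta$ is sufficiently small.

In this section and the next we assume
\[
  1<q_k\le2,\qquad q_k\to1,
\]
and set $m_k=1/(q_k-1)$, so that $1\le m_k\to\infty$. The functional
$g(x)=\sum\abs{x_k}^{q_k}$ is called an F-norm in~\cite{LR}. On
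$\ell^{q_k}=\{x:g(x)<\infty\}$ we also use the Luxemburg norm $\norm[g]{x}$, which
for $x\ne0$ is the number $L>0$ with $g(x/L)=1$. It satisfies
$\norm[2]{x}\le\norm[g]{x}\le\norm[1]{x}$.

By \cite[Theorem 3.3]{LR}, which rests on work of Nakano and Simons,
$\ell^{q_k}=\ell^1$ holds if and only if $\sum N^{-m_k}<\infty$ for some integer
$N>1$. For nonincreasing $\{q_k\}$ this reads
\begin{equation}\label{eq:nakano}
  \ell^{q_k}=\ell^1\quad\Longleftrightarrow\quad\sup_k\,(q_k-1)\log k<\infty .
\end{equation}
Indeed, if the nonincreasing terms $N^{-m_k}$ are summable, then $kN^{-m_k}$ is
bounded. Conversely, if $m_k\ge c\log k$, then any $N>e^{1/c}$ will do.

The derivative of $t\mapsto\abs{t}^{q_k}$ has the strictly increasing inverse
\[
  \Phi_k(t)=\sign(t)\,\abs{t/q_k}^{m_k}.
\]
We write $\Phi(\zeta)=\{\Phi_k(\zeta_k)\}$. Since
$\abs{\Phi_k(t)}^{q_k}\le\abs{t}^{m_k+1}$, the map $\Phi$ sends $\ell^2$ into
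$\ell^{q_k}$. With the convention $0^0=1$ we have
\begin{equation}\label{eq:first}
  0\le\Phi_k'(t)\le m_k\abs{t}^{m_k-1}\le\abs{3t}^{m_k-1}.
\end{equation}
We recall the optimality condition, cf.\ \cite[Proposition 3.5]{LR}.

\begin{proposition}\label{prop:opt}
For $\alpha>0$ the functional $\frac12\norm{Ax-y^\delta}^2+\alpha g(x)$ has a
unique minimizer $x_\alpha^\delta$. An element $x\in\ell^2$ is this minimizer if
and only if
\[
  x=\Phi(A^*\omega),\qquad\text{where }\ \omega=(y^\delta-Ax)/\alpha .
\]
\end{proposition}

\begin{proof}
The functional $g$ is strictly convex on its domain, has bounded sublevel sets in
$\ell^2$, and is weakly lower semicontinuous by Fatou's lemma. This gives existence
and uniqueness. Differentiation in the directions $e_k$ shows that the condition is
necessary. If it holds, summing the scalar subgradient inequalities gives
$A^*\omega\in\partial g(x)$, so $x$ is the minimizer.
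\end{proof}

For large $k$, the second derivative of $\Phi_k$ is controlled by the first up to a
very small term. This is an approximate form of the generalized self-concordance
used by Bach~\cite{B} for logistic regression.

\begin{proposition}\label{prop:second}
For every $N\ge1$ there is $C_N$ such that
\[
  \abs{\Phi_k''(t)}\le\lambda\Phi_k'(t)+C_N\lambda^{-N}
\]
whenever $m_k\ge N+2$, $\abs{t}\le1/2$ and $\lambda>0$.
\end{proposition}

\begin{proof}
Write $m=m_k$. For $\abs{t}\ge m/\lambda$ we use
$\abs{t\Phi_k''(t)}=(m-1)\Phi_k'(t)$. Otherwise
$\abs{\Phi_k''(t)}\le m^2\abs{t}^{m-2}\le m^{N+2}2^{N+2-m}\lambda^{-N}$, and the
factor in front of $\lambda^{-N}$ is bounded in $m$.
\end{proof}

\section{Convergence rates - the superlinear powers case}

We start from the source condition of \cite[Theorem 3.8]{LR}, that is,
\begin{equation}\label{eq:sc}
  \xi:=\{q_k\abs{x^\dag_k}^{q_k-1}\sign(x^\dag_k)\}=A^*w
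  \quad\text{for some }w\in Y.
\end{equation}
We take $w$ of minimal norm. For $x=x_\alpha^\delta$ and $\omega$ as in
Proposition~\ref{prop:opt}, put
\[
  z=x-x^\dag,\quad v=\omega-w,\quad \Delta=A^*v,\quad
  d_k=\Delta_kz_k,\quad D=\sum_kd_k .
\]
Then
\begin{equation}\label{eq:basic}
  z_k=\Phi_k(\xi_k+\Delta_k)-\Phi_k(\xi_k),\qquad
  Az+\alpha v=\eta:=y^\delta-y-\alpha w .
\end{equation}
Thus $z_k$ and $\Delta_k$ have the same sign. The number
$D=\langle v,Az\rangle\ge0$ is the symmetric Bregman distance. Expanding
$\norm{Az+\alpha v}^2$ gives the standard bounds (cf.~\cite{BO})
\begin{equation}\label{eq:bregman}
  \max\bigl\{\norm{Az},\ \alpha\norm{v},\ 2\sqrt{\alpha D}\bigr\}
  \le\norm{\eta}\le\delta+\alpha\norm{w}.
\end{equation}
In particular,
\begin{equation}\label{eq:sim}
  \norm{Az}\le C\alpha,\qquad\norm[2]{\Delta}\le C,\qquad D\le C\alpha
  \qquad\text{for }\alpha\sim\delta .
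\end{equation}

To measure ill-posedness, let $\sigma_n$ be the largest number in $(0,1]$ such
that $\sigma_n\norm[2]{u}\le\norm{Au}$ for every $u=P_nu$ whose columns
$\{Ae_k\}_{k\in\supp u}$ are linearly independent. Only finitely many supports are
involved, so $\sigma_n$ exists for every $A$, and it is nonincreasing in $n$. The
next statement adapts a known property of weighted least squares
solutions~\cite{S,BT}.

\begin{proposition}\label{prop:head}
Under~\eqref{eq:sc} one has $\sigma_n\norm[2]{P_nz}\le\norm{AP_nz}$ for all $n$.
\end{proposition}

\begin{proof}
Let $J=\supp P_nz$, so that $\Delta_k\ne0$ for $k\in J$. The polyhedron
\[
  \{u:\ \supp u\subset J,\ u_k\Delta_k\ge0\text{ for all }k,\ Au=AP_nz\}
\]
contains $P_nz$. It is bounded, because its elements satisfy
$\sum_{k\in J}\abs{u_k}\abs{\Delta_k}=\langle v,AP_nz\rangle$. Hence $P_nz$ is a
convex combination of vertices. The columns that belong to the support of a vertex
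$u$ are linearly independent, so $\sigma_n\norm[2]{u}\le\norm{AP_nz}$.
\end{proof}

We can now improve the error estimate.

\begin{theorem}\label{thm:upper}
Let $x^\dag$ satisfy~\eqref{eq:sc}.
\begin{enumerate}[\it (i)]
\item With $K=1+\sum_k\abs{6\xi_k}^{m_k+1}<\infty$ and
  $B=\delta/\sqrt\alpha+\sqrt\alpha\norm{w}$, one has for all $\alpha>0$ and
  $\delta\ge0$
  \[
    \norm[g]{x_\alpha^\delta-x^\dag}\le\sqrt K\,B+\tfrac32B^2 .
  \]
\item For every $r>0$ and $\alpha\sim\delta$, one has
  $\norm[r]{x_\alpha^\delta-x^\dag}\le C\sqrt\delta$.
\item Suppose in addition that there are $C_0,\kappa>0$ with
  \begin{equation}\label{eq:link}
    \abs{\xi_k}\le C_0\,\sigma_k^\kappa\quad\text{for all }k .
  \end{equation}
  Then for all $r,\eps>0$ and $\alpha\sim\delta$, one has
  $\norm[r]{x_\alpha^\delta-x^\dag}\le C\delta^{1-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:first} and~\eqref{eq:basic},
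\begin{equation}\label{eq:mvt}
  \abs{z_k}\le\abs{\Delta_k}\,M_k^{m_k-1},\qquad
  M_k:=3\abs{\xi_k}+3\abs{\Delta_k}.
\end{equation}

(i) The number $K$ is finite since $\xi\in\ell^2$ and $m_k\ge1$. Distinguishing
the cases $\abs{\Delta_k}\ge t$ and $\abs{\Delta_k}<t$, we get for every $t\ge0$
\[
  t\abs{z_k}\le d_k+t^2(3\abs{\xi_k}+3t)^{m_k-1}.
\]
We may assume $z\ne0$, so $D>0$. Let $L=\norm[g]{z}$ and
$u_k=\abs{z_k/L}^{q_k-1}$. Then $\sum u_k\abs{z_k}=L$ and $\sum u_k^{m_k+1}=1$. We
take $t=su_k$ with $0<s\le1/6$. Since $3\abs{\xi_k}+3t\le\max\{6\abs{\xi_k},u_k\}$,
summation gives
\[
  sL\le D+s^2\sum_k\max\{6\abs{\xi_k},u_k\}^{m_k+1}\le D+Ks^2 .
\]
The choice $1/s=6+\sqrt{K/D}$ yields $L\le6D+2\sqrt{KD}$, and $D\le B^2/4$
by~\eqref{eq:bregman}.

(ii) By~\eqref{eq:sim} we have $\sum M_k^2\le C$, and~\eqref{eq:mvt} gives
$z_k^2\le DM_k^{m_k-1}$. Choose $k_0$ such that $\abs{\xi_k}\le1/6$ and
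$m_k-1\ge4/r$ for $k>k_0$. For $k\le k_0$ we have $\abs{z_k}\le C\sqrt D$. If
$k>k_0$ and $M_k\le1$, then $\abs{z_k}^r\le D^{r/2}M_k^2$. There remain at most
$C$ indices $k>k_0$ with $M_k>1$. For these $\abs{\Delta_k}\ge1/6$, and hence
$\abs{z_k}\le6D$. Altogether $\norm[r]{z}^r\le C(D^{r/2}+D^r)\le C\alpha^{r/2}$.

(iii) We may assume $\kappa\le1$ and $\eps<1/2$. The set
$G=\{k:\sigma_k\ge\alpha^\eps\}$ is an initial segment of $\N$, possibly all of
$\N$, and it exhausts $\N$ as $\alpha\to0$. Put $s=C_0\alpha^{\kappa\eps}$. For
small $\alpha$ and all $k\notin G$ we have $\abs{\xi_k}\le s\le1/6$ and
$m_k-1\ge1/(\kappa\eps)$. For such $k$, either $\abs{\Delta_k}\ge s$ and
$\abs{z_k}\le d_k/s$, or~\eqref{eq:mvt} gives
\[
  \abs{z_k}\le(6s)^{1/(\kappa\eps)}\abs{\Delta_k}=C\alpha\abs{\Delta_k}.
\]
Let $z_G$ be the restriction of $z$ to $G$. It follows that
$\norm[2]{z-z_G}\le D/s+C\alpha\le C\alpha^{1-\eps}$.
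Proposition~\ref{prop:head}, with $n\to\infty$ if $G=\N$, now shows
\[
  \norm[2]{z_G}\le\alpha^{-\eps}\bigl(\norm{Az}+\norm{A}\,\norm[2]{z-z_G}\bigr)
  \le C\alpha^{1-2\eps}.
\]
Since $\eps$ is arbitrary, this proves the claim for $r\ge2$. For $r<2$ and any
$\theta\in(0,1)$, define $r_0>0$ by $1/r=(1-\theta)/2+\theta/r_0$. H\"older's
inequality and (ii) give
\begin{equation}\label{eq:interp}
  \norm[r]{z}\le\norm[2]{z}^{1-\theta}\norm[r_0]{z}^{\theta}
  \le C\norm[2]{z}^{1-\theta},
\end{equation}
and it suffices to take $\theta$ small.
\end{proof}

\begin{remark}\label{rem:link}
Parts (i) and (ii) use no hypothesis beyond those of \cite[Theorem 3.8]{LR}. In
particular, the rate $\sqrt\delta$ holds in $\ell^1$ even if
$\ell^{q_k}\ne\ell^1$. Condition~\eqref{eq:link} is automatic in two situations.
It holds for every $A$, injective or not, if $x^\dag$ is sparse. It also holds for
every $x^\dag$ with~\eqref{eq:sc} if $\norm{Ae_k}\le C\sigma_k^\kappa$. This covers
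all operators with
\[
  C^{-1}\norm[2]{\{s_k^ax_k\}}\le\norm{Ax}\le C\norm[2]{\{s_kx_k\}}
\]
for some $a\ge1$ and some positive nonincreasing sequence $\{s_k\}$, however fast
it decays. For these operators the source condition alone gives an almost linear
rate.
\end{remark}

The loss of $\eps$ in (iii) cannot be avoided for an ill-posed problem.

\begin{proposition}\label{prop:nolinear}
If $x^\dag\ne0$ and the range of $A$ is not closed, then
\[
  \lim_{\delta\to0}\ \frac1\delta\,\sup_{\norm{y^\delta-y}\le\delta}\
  \inf_{\alpha>0}\norm[2]{x_\alpha^\delta-x^\dag}=\infty .
\]
\end{proposition}

\begin{proof}
Suppose that the quotient stays below $L$ along a sequence $\delta_n\to0$. As the
range is not closed, there is a unit vector $u=Af$, with $f$ finitely supported,
such that $\norm[2]{A^*u}\le1/(2L)$. Changing its sign if necessary, we may assume
$\sum f_k\Phi_k^{-1}(x_k^\dag)\le0$. For the data $y+\delta_nu$ choose $\alpha_n$
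such that the minimizer satisfies $\norm[2]{x^n-x^\dag}\le L\delta_n$. The residual
$r^n=\delta_nu-A(x^n-x^\dag)$ is $O(\delta_n)$, and
$(A^*r^n)_k=\alpha_n\Phi_k^{-1}(x^n_k)$. An index $k$ with $x_k^\dag\ne0$ shows that
$\alpha_n=O(\delta_n)$. This leads to the contradiction
\[
  \delta_n/2\le\langle u,r^n\rangle
  =\alpha_n\sum_kf_k\Phi_k^{-1}(x_k^n)\le o(\delta_n).\qedhere
\]
\end{proof}

Next we determine the rate without assuming~\eqref{eq:link}. Suppose that no
coefficient of $x^\dag$ vanishes, and let $H$ be the diagonal operator with entries
\[
  H_k=\Phi_k'(\xi_k)=\frac{\abs{x_k^\dag}^{2-q_k}}{q_k(q_k-1)}>0 .
\]
It is bounded on $\ell^2$ by~\eqref{eq:first} and~\eqref{eq:sc}. We compare the
worst-case error with the norm of a linear operator $R_\alpha:Y\to\ell^2$, where
\[
  E_r(\alpha,\delta)=\sup_{\norm{y^\delta-y}\le\delta}
  \norm[r]{x_\alpha^\delta-x^\dag},\qquad
  R_\alpha=HA^*(AHA^*+\alpha I)^{-1}.
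\]

\begin{theorem}\label{thm:exact}
Let $x^\dag$ satisfy~\eqref{eq:sc} and $x_k^\dag\ne0$ for all $k$. For every
$r\in(0,2]$ and $\eps>0$ there is $C$ such that, for $\alpha\sim\delta$,
\[
  C^{-1}\delta^{1+\eps}\norm{R_\alpha}\le E_r(\alpha,\delta)
  \le C\delta^{1-\eps}\norm{R_\alpha}.
\]
\end{theorem}

\begin{proof}
It suffices to prove this for $\eps<1$, with $3\eps$ in place of $\eps$. Put
$\lambda=\alpha^{-\eps}$. Choose $k_0$ such that $\abs{\xi_k}\le1/4$ and
$m_k\ge2+1/\eps$ for $k>k_0$. Then choose $b\in(0,1/4]$ with $2b\le\abs{\xi_k}$ for
$k\le k_0$. For small $\alpha$ and all $k$ we have
$\abs{\Phi_k''}\le\lambda\Phi_k'+C\alpha$ on $[\xi_k-b,\xi_k+b]$. For $k>k_0$ this
is Proposition~\ref{prop:second} with $N=1/\eps$, and for $k\le k_0$ the quotient
$\abs{\Phi_k''}/\Phi_k'$ is bounded on that interval. Integration gives
\begin{equation}\label{eq:key}
  \abs{\Phi_k'(t)-H_k}\le\lambda\abs{\Phi_k(t)-x_k^\dag}+C\alpha
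  \qquad\text{for }\abs{t-\xi_k}\le b .
\end{equation}

We first estimate the linearization error $\rho=z-H\Delta$. If
$\abs{\Delta_k}\le b$, then~\eqref{eq:key} and the monotonicity of $\Phi_k$ give
$\abs{\rho_k}\le\lambda d_k+C\alpha\abs{\Delta_k}$. If $\abs{\Delta_k}>b$, then
$\abs{z_k}\le d_k/b$. In this case the mean value theorem provides a point $t$
between $\xi_k$ and $\xi_k+b\sign\Delta_k$ with $\Phi_k'(t)\le\abs{z_k}/b$, so that
$H_k\le(\lambda+1/b)\abs{z_k}+C\alpha$ by~\eqref{eq:key}. In both cases
$\abs{\rho_k}\le C(\lambda d_k+\alpha\abs{\Delta_k})$, and~\eqref{eq:sim} yields
\begin{equation}\label{eq:rho}
  \norm[2]{\rho}\le C\lambda\alpha .
\end{equation}
Inserting $z=HA^*v+\rho$ into~\eqref{eq:basic} gives
$(AHA^*+\alpha I)v=\eta-A\rho$, and therefore
\[
  z=R_\alpha(\eta-A\rho)+\rho .
\]
Since $\xi\ne0$, we have $AHA^*\ne0$. Hence $\norm{AR_\alpha}\to1$ as $\alpha\to0$,
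and $\norm{R_\alpha}$ stays away from zero. We conclude that
$\norm[2]{z}\le C\lambda\alpha\norm{R_\alpha}$. For $r<2$,
inequality~\eqref{eq:interp} with $\theta=\eps$ then gives
$\norm[r]{z}\le C\alpha^{1-2\eps}\norm{R_\alpha}$. This proves the upper bound.

For the lower bound, let $x,\omega,z,\Delta,\rho$ belong to the exact data
$y^\delta=y$. By~\eqref{eq:bregman} we have
$\norm{\omega}=\norm{Az}/\alpha\le\norm{w}$. As $\alpha\to0$, we have $z\to0$ by
Theorem~\ref{thm:upper}, so $A^*\omega\to\xi$ componentwise. Every weak cluster
point of $\omega$ thus satisfies~\eqref{eq:sc} and has norm at most $\norm{w}$, so
it equals $w$. Together with $\norm{\omega}\le\norm{w}$ this gives $\omega\to w$ in
norm. Consequently $\norm[2]{\Delta}\to0$ and, for small $\alpha$,
\begin{equation}\label{eq:trivial}
  \norm{A}\,E_2(\alpha,\delta)\ge\norm{Az}\ge\alpha\norm{w}/2>0 .
\end{equation}
For each $k$, either $\abs{z_k}\le2\abs{\rho_k}$, or
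$\abs{z_k}\le2H_k\abs{\Delta_k}$ and then $z_k^2\le2H_kd_k$. By~\eqref{eq:sim}
and~\eqref{eq:rho},
\begin{equation}\label{eq:zk}
  \abs{z_k}\le C\lambda\bigl(\sqrt{\alpha H_k}+\alpha\bigr).
\end{equation}

Now choose $\eta'\in Y$ with $\norm{\eta'}=\alpha\lambda^{-3}$ and
$\norm[2]{R_\alpha\eta'}\ge\frac12\norm{R_\alpha}\norm{\eta'}$. Put
$v'=(AHA^*+\alpha I)^{-1}\eta'$ and $\Delta'=A^*v'$. Then $H\Delta'=R_\alpha\eta'$
and
\begin{equation}\label{eq:vprime}
  \norm[2]{H^{1/2}\Delta'}^2+\alpha\norm{v'}^2=\langle\eta',v'\rangle
  \le\alpha\lambda^{-6}.
\end{equation}
By Proposition~\ref{prop:opt}, $x'=\Phi(A^*(\omega+v'))$ is the minimizer for the
data $y'=Ax'+\alpha(\omega+v')$. With $\rho'=x'-x-H\Delta'$ we have
$y'-y=\eta'+A\rho'$. For small $\alpha$ and all $k$ we have
$\abs{\Delta_k}+\abs{\Delta_k'}\le b$ and $\lambda\abs{\Delta_k'}\le1/2$.
Integrating~\eqref{eq:key} between $\xi_k+\Delta_k$ and $\xi_k+\Delta_k+\Delta'_k$
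gives
\[
  \abs{\rho_k'}\le\abs{\Delta_k'}\Bigl(\lambda\bigl(\abs{z_k}
  +H_k\abs{\Delta_k'}+\abs{\rho_k'}\bigr)+C\alpha\Bigr).
\]
We absorb the term with $\abs{\rho_k'}$ on the left. Using~\eqref{eq:zk} and
$H_k\abs{\Delta_k'}\le\sqrt{\alpha H_k}$, we obtain
$\abs{\rho_k'}\le C\lambda^2(\sqrt{\alpha H_k}+\alpha)\abs{\Delta_k'}$.
By~\eqref{eq:vprime}, $\norm[2]{\rho'}\le C\alpha/\lambda$. Thus
$\norm{y'-y}\le\delta$ for small $\delta$, and
\[
  2E_2(\alpha,\delta)\ge\norm[2]{x'-x}
  \ge\tfrac12\alpha\lambda^{-3}\norm{R_\alpha}-C\alpha .
\]
With~\eqref{eq:trivial} this gives
$\alpha^{1+3\eps}\norm{R_\alpha}\le CE_2(\alpha,\delta)\le CE_r(\alpha,\delta)$.
\end{proof}

We call the supremum of all $\gamma$ with $E_r(\delta,\delta)=O(\delta^\gamma)$ the
convergence exponent. Under~\eqref{eq:sc} it does not depend on $r\in(0,2]$,
by~\eqref{eq:interp}.

\begin{example}\label{ex:all}
For every sequence $\{q_k\}$ as above, each number in $[1/2,1]$ is the convergence
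exponent for some injective compact $A$ and some $x^\dag$ with~\eqref{eq:sc}. In
particular, the exponent in Theorem~\ref{thm:upper}~(ii) is optimal.

The value $1$ occurs for $Ax=\{x_k/k\}$, by Remark~\ref{rem:link} and
Proposition~\ref{prop:nolinear}. For the other values, let $A:\ell^2\to\ell^2$ act
on the $j$-th pair of coordinates by
\[
  (x_{2j-1},x_{2j})\mapsto
  \bigl(2^{-j}(x_{2j-1}+x_{2j}),\ \beta_j(x_{2j-1}-x_{2j})\bigr).
\]
Let $w$ consist of the pairs $(2^{-j},0)$ and let $x^\dag=\Phi(A^*w)$. Then
$\xi_{2j-1}=\xi_{2j}=4^{-j}$, whatever $\beta_j$ is. Let $a_j\le\bar a_j$ be the
numbers $H_{2j-1},H_{2j}$ in increasing order. By~\eqref{eq:first},
$\bar a_j=O(2^{-Nj})$ for every $N$. We fix $s>0$ and set $\beta_j=a_j^s$.

The operator $R_\alpha$ is block diagonal. Let $u$ be the image of a unit vector
from the $j$-th block. Spectral calculus for $AH^{1/2}$ gives $\norm{Au}\le1$ and
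$\abs{u_k}\le\sqrt{H_k/\alpha}$. Hence, uniformly in $j$ and for every $\eps>0$,
\begin{align*}
  \abs{u_{2j-1}+u_{2j}}&\le\min\bigl\{2^j,2\sqrt{\bar a_j/\alpha}\bigr\}
    \le C\alpha^{-\eps},\\
  \abs{u_{2j-1}-u_{2j}}&\le\abs{u_{2j-1}+u_{2j}}
    +\min\bigl\{a_j^{-s},2\sqrt{a_j/\alpha}\bigr\}.
\end{align*}
This shows $\norm{R_\alpha}\le C\alpha^{-s/(2s+1)}$ for $\alpha\le1$.

For large $j$ we have $\beta_j\le2^{-j}$, so $u=e_{2j-1}-e_{2j}$ can be written as
$HA^*f$ with $\norm{f}\le1/(a_j\beta_j)$. For $\alpha_j=a_j\beta_j^2$ we get
$u=R_{\alpha_j}(Au+\alpha_jf)$ and $\norm{Au+\alpha_jf}\le3\beta_j$. Thus
\[
  \norm{R_{\alpha_j}}\ge1/(3\beta_j)=\tfrac13\,\alpha_j^{-s/(2s+1)}.
\]
By Theorem~\ref{thm:exact} the convergence exponent is $(s+1)/(2s+1)$, which takes
every value in $(1/2,1)$. For $\beta_j=a_j^j$, the same lower bound and
Theorem~\ref{thm:upper}~(ii) give the value $1/2$.
\end{example}

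We now drop the source condition. Burger, Flemming and Hofmann
\cite[Example 5.3]{BFH} obtained the rate $\varphi=\delta^{\mu/(\mu+\nu)}$ for
$\ell^1$-regularization under the assumptions
\begin{equation}\label{eq:bfh}
  e_k=A^*f_k\ \text{ for all }k,\qquad\sum_{k\le n}\norm{f_k}=O(n^\nu),\qquad
  \sum_{k>n}\abs{x_k^\dag}=O(n^{-\mu}),
\end{equation}
where $\mu,\nu>0$. We use their splitting of the error into a head and a tail.
Since $g$ does not dominate the $\ell^1$-norm of the tail, we control its smallest
entries through the optimality condition.

\begin{theorem}\label{thm:bfh}
Let $\varphi=\delta^{\mu/(\mu+\nu)}$.
\begin{enumerate}[\it (i)]
\item Under~\eqref{eq:bfh}, the choice $\alpha=\delta^2/\varphi$ gives
  $E_1(\alpha,\delta)=O(\delta^{-\eps}\varphi)$ for every $\eps>0$.
\item If $\{q_k\}$ is nonincreasing and $\ell^{q_k}=\ell^1$, then (i) holds with
  $\eps=0$.
\item If $\{q_k\}$ is nonincreasing and $\ell^{q_k}\ne\ell^1$, then there are $A$
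  and $x^\dag$ satisfying~\eqref{eq:bfh} with $\mu=\nu=1$ for which
  $\sup_{y^\delta}\inf_{\alpha>0}\norm[1]{x_\alpha^\delta-x^\dag}$ is not
  $O(\varphi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lceil\delta^{-1/(\mu+\nu)}\rceil$, $x=x_\alpha^\delta$, $z=x-x^\dag$ and
$\beta=\norm{Ax-y^\delta}$. By~\eqref{eq:bfh},
\[
  \norm[1]{P_nz}\le C\frac\varphi\delta(\beta+\delta),\qquad
  \sum_{k>n}\abs{x_k^\dag}\le C\varphi .
\]
We have $\abs{x_k^\dag}^{q_k}\le C\abs{x_k^\dag}$ and, by convexity,
$\abs{x_k^\dag}^{q_k}-\abs{x_k}^{q_k}\le C\abs{z_k}$. Comparing the values of the
functional at $x$ and $x^\dag$ therefore gives
\[
  \tfrac12\beta^2+\alpha\sum_{k>n}\abs{x_k}^{q_k}
  \le\tfrac12\delta^2+C\alpha\bigl(\norm[1]{P_nz}+\varphi\bigr)
  \le C\delta(\beta+\delta).
\]
Hence $\beta\le C\delta$, and both $\norm[1]{P_nz}$ and $\sum_{k>n}\abs{x_k}^{q_k}$
are at most $C\varphi$. Moreover, $\zeta=A^*\omega$ satisfies
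$\alpha\norm[2]{\zeta}^2\le C\delta^2/\alpha=C\varphi$.

Let $\eps_n=\sup_{k>n}(q_k-1)$ and $\theta=\alpha^{2\eps_n}$. For small $\delta$ we
have $\alpha\le1$ and $\eps_n\le1/2$. For $k>n$ this gives $m_k\ge2$ and
$\theta^{m_k-1}\le\alpha$. If $\abs{x_k}^{q_k-1}\ge\theta$, then
$\theta\abs{x_k}\le\abs{x_k}^{q_k}$. Otherwise we use
$\abs{x_k}^{q_k-1}\le\abs{\zeta_k}$ from Proposition~\ref{prop:opt} and get
$\theta\abs{x_k}\le\theta^{m_k-1}\zeta_k^2\le\alpha\zeta_k^2$. Summation over $k>n$
leads to
\[
  \norm[1]{z}\le C\alpha^{-2\eps_n}\varphi .
\]
Since $\eps_n\to0$, this proves (i). Since $\log(1/\alpha)\le C\log n$, assertion
(ii) follows from~\eqref{eq:nakano}.

For (iii), let $Ax=\{s_kx_k\}$. We put $s_k=x_k^\dag=1/k$ if $k$ is a power of two,
and $s_k=1$, $x_k^\dag=0$ otherwise. Then~\eqref{eq:bfh} holds with $\mu=\nu=1$.
Suppose that there is $L\ge1$ such that, for all small $\delta$ and all data, some
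$\alpha$ gives an $\ell^1$-error of at most $L\sqrt\delta$. By~\eqref{eq:nakano},
$F(k)=k^{q_k-1}$ is unbounded. So there are indices $N$ with
$F(N)=\max_{k\le N}F(k)$ and $F(N)$ arbitrarily large. For such $N$ put
$\delta=64L^2/N$ and $t=\delta/\sqrt N\le1$. We form $y^\delta$ by adding $t$ to
$y_l$ for each $l\le N$ that is not a power of two. Let $\alpha$ be a parameter as
above and $x=x_\alpha^\delta$.

At least $N/2$ entries are perturbed, and $Nt/4=2L\sqrt\delta$. Hence $x_l<t/2$ for
one of them. The optimality condition gives $x_l>0$ and
$t-x_l=\alpha q_lx_l^{q_l-1}\le2\alpha t^{q_N-1}$, so that
\[
  \alpha\ge\tfrac14t^{2-q_N}\ge\tfrac14N^{-3/2}F(N)^{3/2}.
\]
Next let $k$ be the power of two with $\sqrt N/(32L^2)<k\le\sqrt N/(16L^2)$. Then
$x_k\ge1/k-L\sqrt\delta\ge1/(2k)$. The optimality condition
$\alpha q_kx_k^{q_k-1}=k^{-2}(1/k-x_k)$ yields
\[
  \alpha\le2k^{-3}F(k)\le CN^{-3/2}F(N).
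\]
The two bounds contradict each other when $F(N)$ is large.
\end{proof}

\section{Convergence rates - the sublinear powers case}

Now let $0<p_k<1$ and $h(x)=\sum\abs{x_k}^{p_k}$. In this section
$x_\alpha^\delta$ denotes any global minimizer of
\[
  T(x)=\tfrac12\norm{Ax-y^\delta}^2+\alpha h(x).
\]
We assume that $A$ has infinite rank, that $x^\dag\ne0$ has finite support $S$, and
that one of the following conditions holds:
\begin{enumerate}[(a)]
\item $e_k$ lies in the range of $A^*$ for every $k\in S$;
\item $\inf p_k>0$, and $x^\dag$ is the only minimizer of $h$ on $\{x:Ax=y\}$.
\end{enumerate}
In \cite[Theorem 4.5]{LR}, both (a) and $\inf p_k>0$ are required. The use of
uniqueness in place of (a) follows~\cite{G}. Note that (a) also implies uniqueness,
since then all solutions agree on $S$. We write $x_S$ for the restriction of $x$ to
$S$ and $A_S$ for the restriction of $A$ to $\R^S$.

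\begin{proposition}\label{prop:conv}
The operator $A_S$ is injective. Minimizers of $T$ exist if
$\alpha+\delta^2/\alpha$ is small. They converge to $x^\dag$ in $\ell^1$, uniformly
in the data, as $\alpha+\delta^2/\alpha\to0$.
\end{proposition}

\begin{proof}
If $A_Su=0$ with $u\ne0$, strict concavity gives
$h(x^\dag+tu)+h(x^\dag-tu)<2h(x^\dag)$ for small $t>0$. This contradicts the
minimality of $x^\dag$.

Every $x$ with $T(x)\le T(x^\dag)$ satisfies
\[
  h(x)\le h(x^\dag)+\frac{\delta^2}{2\alpha},\qquad
  \norm{Ax-y}\le\delta+\sqrt{\delta^2+2\alpha h(x^\dag)} .
\]
For small $\alpha+\delta^2/\alpha$ these $x$ are uniformly bounded in
$\ell^\infty$. Under (b) this is clear. Under (a), $x_S$ is close to $x^\dag$, and
so $h(x-x_S)\le1$. Since $\norm[1]{x}\le\max\{1,\norm[\infty]{x}\}h(x)$, they are
also bounded in $\ell^1$. Weak compactness in $\ell^2$ and Fatou's lemma give
existence. They also show that every weak cluster point of minimizers, as
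$\alpha+\delta^2/\alpha\to0$, minimizes $h$ on $\{x:Ax=y\}$, and so equals
$x^\dag$. Thus $x_S\to x^\dag$. The bound on $h(x)$ then gives $h(x-x_S)\to0$,
which implies $\norm[1]{x-x_S}\to0$.
\end{proof}

Let $A_S^+=(A_S^*A_S)^{-1}A_S^*$, and let $\Gamma$ be its norm as a map from $Y$ to
$\ell^1$. Then $\Gamma\delta$ is the worst-case error of the least squares solution
$A_S^+y^\delta$, which requires knowledge of $S$. With the orthogonal projection
$Q=I-A_SA_S^+$ and $b_k=\norm{QAe_k}$, define
\[
  \alpha_*(\delta)=\sup_{k\notin S}\,c(p_k)\,b_k^{p_k}\delta^{2-p_k},\qquad
  c(p)=\max_{0\le s\le1}s^{1-p}\bigl(1-\tfrac s2\bigr)
      =\frac{(2-2p)^{1-p}}{(2-p)^{2-p}} .
\]
The constant $c(p)\le1$ is the one that governs the jump of scalar $\ell^p$
thresholding, see~\cite{BLR}. Since $A$ has infinite rank, some $b_k$ is positive.
Hence $\alpha_*(\delta)>0$ and $\delta^2/\alpha_*(\delta)\to0$ as $\delta\to0$.

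\begin{theorem}\label{thm:threshold}
For every $\tau>1$ there are $C,\eps_0>0$ such that the following holds for
$\alpha,\delta\in(0,\eps_0]$.
\begin{enumerate}[\it (i)]
\item If $\alpha\ge\tau\alpha_*(\delta)$, then minimizers exist, each of them has
  support $S$, and
  \[
    \norm[1]{x_\alpha^\delta-A_S^+y^\delta}\le C\alpha,\qquad
    \norm[1]{x_\alpha^\delta-x^\dag}\le\Gamma\delta+C\alpha .
  \]
\item If $\alpha<\alpha_*(\delta)$, then there are data with
  $\norm{y^\delta-y}=\delta$ for which no minimizer is supported in $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $\psi(\beta)=\max_{0\le t\le\beta}(\delta t-t^2/2)$ is continuous,
concave and nondecreasing with $\psi(0)=0$, and hence subadditive. By the
definition of $c(p)$, it satisfies $\psi(\beta)\le c(p)\delta^{2-p}\beta^p$. For
every $u\in\ell^1$ that vanishes on $S$ we obtain
\begin{equation}\label{eq:psi}
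  \psi(\norm{QAu})\le\sum_{k\notin S}\psi(b_k\abs{u_k})\le\alpha_*(\delta)\,h(u).
\end{equation}

By Proposition~\ref{prop:conv}, minimizers $x$ exist and are as close to $x^\dag$
as we wish if $\eps_0$ is small. Put $u=x-x_S$ and $x'=x_S+A_S^+Au$. Then $x'$ is
supported in $S$ and $Ax'=(I-Q)Ax$. As $\norm{Qy^\delta}\le\delta$, we have
\[
  \tfrac12\norm{Ax-y^\delta}^2-\tfrac12\norm{Ax'-y^\delta}^2
  =\tfrac12\norm{QAu}^2-\langle QAu,Qy^\delta\rangle\ge-\psi(\norm{QAu}).
\]
Let $L$ be a Lipschitz constant of $h$ near $x^\dag$ in $\R^S$, and fix $\eps>0$
with $(1-\eps)\tau>1$. The numbers $a_k=\norm[1]{A_S^+Ae_k}$ tend to zero, because
$A_S^+A$ is bounded on $\ell^2$ and has finite rank. So $La_k\le\eps$ for all but
finitely many $k$. For the remaining indices we use $p_k<1$. We conclude that
$La_k\abs{u_k}\le\eps\abs{u_k}^{p_k}$ for all $k$ once $\norm[1]{u}$ is small. Thus
$h(x')\le h(x_S)+\eps h(u)$, and~\eqref{eq:psi} gives
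\[
  0\ge T(x)-T(x')\ge\bigl((1-\eps)\alpha-\alpha_*(\delta)\bigr)h(u).
\]
Hence $u=0$. Since $x$ is close to $x^\dag$, its support is exactly $S$.
Differentiating $T$ on $\R^S$ gives
$x=A_S^+y^\delta-\alpha(A_S^*A_S)^{-1}\nabla h(x)$, and this gradient is bounded
near $x^\dag$. Both estimates follow.

(ii) Choose $k\notin S$ with
$\gamma:=c(p_k)b_k^{p_k}\delta^{2-p_k}>\max\{\alpha,\alpha_*(\delta)/2\}$. Let
$t=s\delta/b_k$, where $s>0$ is the maximizer in the definition of $c(p_k)$. Then
\[
  \delta b_kt-\tfrac12b_k^2t^2=\gamma t^{p_k}.
\]
The left side is at most $\delta^2/2$, so
$t\le t^{p_k}\le\delta^2/\alpha_*(\delta)$ for small $\delta$. Put
$f=e_k-A_S^+Ae_k$, so that $Af=QAe_k$. Let $T_\pm$ be the functionals for the data
$y\pm\delta Af/b_k$. On $\R^S$ both equal
$\frac12\norm{Ax-y}^2+\frac12\delta^2+\alpha h(x)$.

Suppose that each of them has a global minimizer in $\R^S$. Then they have a common
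one, say $x$. It satisfies $\norm{A_S(x-x^\dag)}^2\le2\alpha h(x^\dag)$. For small
$\eps_0$, the points $x\pm tA_S^+Ae_k$ therefore lie in the orthant of $\R^S$ that
contains $x^\dag$, where $h$ is concave. It follows that
\[
  \tfrac12\bigl(T_+(x+tf)+T_-(x-tf)\bigr)\le T_\pm(x)+(\alpha-\gamma)t^{p_k}
  <T_\pm(x),
\]
which is a contradiction.
\end{proof}

The theorem leads to a parameter choice that does not involve $x^\dag$ and
performs asymptotically as well as least squares on the true support.

\begin{corollary}\label{cor:oracle}
Let $A$ be compact or let $\sup p_k<1$, and choose
$\alpha=2\sup_k\norm{Ae_k}^{p_k}\delta^{2-p_k}$. Then all minimizers have support
$S$ for small $\delta$, and
\[
  \sup\norm[1]{x_\alpha^\delta-x^\dag}=(\Gamma+o(1))\,\delta
  \quad\text{as }\delta\to0,
\]
where the supremum is taken over all data and all minimizers.
\end{corollary}

\begin{proof}
Clearly $\alpha\ge2\alpha_*(\delta)$. Each term $\norm{Ae_k}^{p_k}\delta^{1-p_k}$
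tends to zero with $\delta$, and it does so uniformly in $k$ if $\sup p_k<1$. The
convergence is also uniform for compact $A$, because the term is at most
$\max\{\norm{Ae_k},\delta\}$ and $\norm{Ae_k}\to0$. Thus $\alpha=o(\delta)$, and
the first estimate in Theorem~\ref{thm:threshold}~(i) gives the claim.
\end{proof}

\begin{remark}
For a constant exponent $p$, this parameter is a multiple of $\delta^{2-p}$. The
bound $C(\delta^2/\alpha+\alpha+\delta)$ of~\cite{BL,LR} then gives only
$O(\delta^p)$, whereas the error is in fact of order $\delta$.
\end{remark}

\section{Conclusions and remarks}

Strictly convex penalties with exponents tending to one perform better than the
weighted estimate of~\cite{LR} indicates. The source condition always gives the
rate $\sqrt\delta$ in all spaces $\ell^r$, and under~\eqref{eq:link} it gives every
H\"older rate short of the linear one. For monotone exponents, the identity
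$\ell^{q_k}=\ell^1$ is exactly what is needed to retain the H\"older rates
of~\cite{BFH} without loss. For sublinear powers, the threshold $\alpha_*$ shows
how each exponent interacts with the corresponding column of the operator.

Two cases are not covered. Theorem~\ref{thm:exact} excludes vanishing coefficients,
so for solutions that have such coefficients and violate~\eqref{eq:link} we have
only the upper bounds of Theorem~\ref{thm:upper}~(i) and (ii).
Theorem~\ref{thm:threshold} excludes exponents equal to one, for which support
recovery requires further conditions on the operator~\cite{LST}.

\end{document}
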